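# Optimal Hardness of Learning Monotone Formulas of Depth Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every monotone Boolean function can be learned in polynomial time, under the uniform distribution, to accuracy $1/2+\Omega(\log n/\sqrt n)$. Dachman-Soled, Lee, Malkin, Servedio, Wan, and Wee (*Theory of Computing* 2009) showed that if one-way functions exist, then polynomial-size monotone circuits cannot be learned to accuracy $1/2+n^{-1/2+\varepsilon}$. At constant depth they obtained the bound $1/2+o(1)$, using circuits with negations and a sub-exponential assumption.

We prove the optimal accuracy bound at the optimal depth. If there is a pseudorandom generator of polynomial stretch in $\mathsf{NC}^0$, then no algorithm running in time polynomial in $n$ and the target size learns polynomial-size *monotone formulas of depth three* to accuracy $1/2+\omega(\log n/\sqrt n)$, even with membership queries. Depth two is learnable in this model. At depth four we obtain the same bound for formulas of size $n^{1+o(1)}$. For circuits of unrestricted depth we replace one-way functions by a necessary assumption: monotone circuits of size $n^{1+\varepsilon}$ can be learned to accuracy $1/2+\omega(\log n/\sqrt n)$ if and only if all circuits can be learned to high accuracy.

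## 1 Introduction

Monotonicity always gives a learner a small advantage over random guessing. This paper asks how simple a monotone function can be if an efficient learner is to gain nothing beyond that advantage.

### 1.1 Background and motivation

We consider learning under the uniform distribution on $\{0,1\}^n$ with membership queries. A learner has *advantage* $\gamma$ if its hypothesis is correct with probability $1/2+\gamma$.

**What monotonicity gives.** Blum, Burch, and Langford [6] achieved advantage $\Omega(1/\sqrt n)$ for all monotone functions. They also proved that $T\ge n$ queries cannot guarantee more than $O(\log T/\sqrt n)$. O'Donnell and Wimmer [21] closed the gap with a polynomial-time algorithm of advantage $\Omega(\log n/\sqrt n)$. The hard functions of [6] are random monotone DNFs with more terms than the learner has queries. This is unavoidable, since monotone DNFs and CNFs can be learned to high accuracy with a number of queries and steps polynomial in their size [2].

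**Hardness for small monotone circuits.** Dachman-Soled et al. [9] proved that if one-way functions exist, then advantage $n^{-1/2+\varepsilon}$ is impossible for polynomial-size monotone circuits. Sub-exponential one-way functions improve this to $\mathrm{polylog}(n)/\sqrt n$. From sub-exponential hardness of factoring they obtained the bound $o(1)$ for monotone functions computed by constant-depth circuits of sub-polynomial size with negations. They asked whether polynomial-size circuits can match the bound of [6].

Several later lower bounds restrict the learner. Feldman, Lee, and Servedio [11] showed that statistical query algorithms cannot learn monotone depth-three formulas to accuracy $1-1/(\log n)^{\Omega(1)}$, or monotone depth-four formulas with a certain advantage $o(1)$. A statistical query bound for monotone DNF appears in [12]. Cavalar et al. [8] proved distribution-free hardness for learners that must output monotone circuits.

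**Hardness at depth three.** Applebaum and Raykov [4] and Daniely and Vardi [10] used local pseudorandom generators to prove that depth-three circuits are hard to learn from uniform random examples. Their target functions are not monotone.

### 1.2 Our results and techniques: three layers suffice

Our first two theorems assume a *local generator*, that is, a pseudorandom generator in $\mathsf{NC}^0$ with polynomial stretch. This standard assumption is stronger than the existence of one-way functions. We need only polynomial security, and any such generator will do.

**Theorem 1.1.** *Suppose that a local generator exists. For every integer $c\ge1$ there is a size bound $s=s(n)$, with $n\le s\le n^{O(1)}$, and a distribution over monotone OR-AND-OR formulas of size at most $s$, against which every learner running in time $s^c$ has advantage at most*
$$\frac{17c\log s}{\sqrt n}=O\Big(\frac{\log n}{\sqrt n}\Big)$$
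*for all sufficiently large $n$.*

The advantage is optimal up to a constant factor by [21], and the depth is optimal by [2]. As usual in PAC learning, the learner has time polynomial in the target size. The degree of the polynomial bounding $s$ depends on $c$. With one more layer, the size becomes nearly linear for every $c$.

**Theorem 1.2.** *Suppose that a local generator exists. For every integer $c\ge1$ and every $\varepsilon>0$ there is a distribution over monotone depth-four formulas of size at most $n^{1+\varepsilon}$, against which every learner running in time $n^c$ has advantage at most $27c\log n/\sqrt n$ for all sufficiently large $n$.*

Corollary 4.3 gives one distribution, of size $n^{1+o(1)}$, that is hard for all polynomial-time learners. Our third theorem makes no cryptographic assumption.

**Theorem 1.3.** *Suppose that, for some integer $c\ge1$ and some $\varepsilon>0$, a learner running in time $n^c$ has advantage at least $27c\log n/\sqrt n$ against every monotone circuit of size at most $n^{1+\varepsilon}$, for all sufficiently large $n$. Then arbitrary circuits of size $s$ on at most $s$ variables can be learned to error $\eta$ in time $\mathrm{poly}(s,1/\eta)$.*

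*The same holds with formulas in place of circuits on both sides. If the learner succeeds only on monotone formulas of constant depth $d+12$, then arbitrary depth-$d$ circuits can be learned in time $\mathrm{poly}(s,2^{1/\eta})$.*

One-way functions imply that circuits are not learnable [14, 16]. Thus Theorem 1.3 weakens the hypothesis of the main theorem of [9] to one that is clearly necessary, while giving the optimal advantage. Since this hypothesis is a worst-case one, the resulting hardness holds for a worst-case target and infinitely many $n$.

| Assumption | Target | Advantage bound | Ref. |
|---|---|---|---|
| none | monotone DNF larger than the query bound | $O(\log n/\sqrt n)$ | [6] |
| one-way functions | monotone circuits | $n^{-1/2+\varepsilon}$ | [9] |
| sub-exponential factoring | constant depth, with negations | $o(1)$ | [9] |
| local generator | monotone depth 3, polynomial size | $O(\log n/\sqrt n)$ | Thm. 1.1 |
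| local generator | monotone depth 4, size $n^{1+\varepsilon}$ | $O(\log n/\sqrt n)$ | Thm. 1.2 |
| circuits are not learnable | monotone circuits, size $n^{1+\varepsilon}$ | $O(\log n/\sqrt n)$ | Thm. 1.3 |

*Figure 1: Hardness of learning monotone functions with membership queries. Implied constants depend on the exponent of the learner's running time.*

**Proof techniques.** We do not use hardness amplification. As in [6], the target is essentially a DNF in which each candidate term is present with small probability. From Section 4 of [9] we take the ideas of assembling candidates from "super-variables" and of returning 1 when too many of these are satisfied. That construction gives the bound $1/\mathrm{polylog}(n)$. We use many copies of a gadget that is rarely satisfied, wired to the variables at random in the manner of Talagrand's random DNF [22]. This gives the optimal bound (Section 2).

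The main difficulty is to select the terms pseudorandomly within three monotone layers. A candidate is named by a tuple of $m$ symbols, where $m$ is constant. Section 3 builds a pseudorandom selection rule that can be verified, after a short guess, by tests that each read a small fraction of the symbols. Each such test becomes a small monotone CNF (Section 4). Theorem 1.3 instead selects terms with the Nisan–Wigderson generator [20], following Carmosino, Impagliazzo, Kabanets, and Kolokolova [7] (Section 5).

### 1.3 Preliminaries

Logarithms are to base two, and $[E]$ denotes the indicator of a condition $E$.

**Learning.** A learner running in time $T$ is a randomized oracle algorithm that halts within $T$ steps on every oracle and outputs a circuit $h$. Its advantage against a distribution over targets $f$ is $\Pr[h(x)=f(x)]-1/2$. The probability is over $f$, the learner's coins, and a uniform $x$. To learn to error $\eta$ is to achieve $\Pr_x[h(x)\ne f(x)]\le\eta$ with probability at least $2/3$, for every target.

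**Circuit complexity.** Circuits have AND and OR gates of unbounded fan-in, with literals as inputs. Size is the number of wires. A circuit is monotone if it has no negated literal.

**Pseudorandomness.** A sequence of distributions on $\mathrm{poly}(k)$-bit strings is *pseudorandom* if every family of $\mathrm{poly}(k)$-size circuits distinguishes it from uniform with advantage $k^{-\omega(1)}$. By the hybrid argument, polynomially many independent samples are then jointly pseudorandom.

A *local generator* is a family of maps from $k$ bits to $k^{1+\Omega(1)}$ bits in which each output bit depends on $O(1)$ input bits, and whose output on a uniform seed is pseudorandom. Candidates derive from Goldreich's function [13]; see [3] for constructions and [17, 18] for applications.

## 2 Lower bounds via randomly wired gadgets

### 2.1 Idea

Suppose each candidate term is present with probability about $1/n$, and $x$ satisfies $Z$ candidates about which the learner knows nothing. The learner's advantage at $x$ is then governed by the relative fluctuation of $Z$. We arrange that $Z$ has mean $\Theta(n)$, and has variance $O(n)$ once the Hamming weight of $x$ is fixed. For terms of width $W$, the Hamming weight causes a relative fluctuation of $O(W/\sqrt n)$. Width $W=O(\log n)$ will suffice.

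### 2.2 Construction

The parameters are integer constants $m,K\ge1$ and $q\ge4$, and an integer $a=\Theta(\log n)$. Put
$$w=qa,\qquad N=2^{(q-3)a},\qquad W=mw,\qquad \Lambda=2^{am},$$
$$t=\lceil\log n\rceil,\qquad \mu=\lceil2^t\ln2\rceil,\qquad M=\mu\Lambda^3 .$$
Then $N^m\le2^W=\Lambda^q\le\mathrm{poly}(n)$ and $M\le2n\Lambda^3$.

A *gadget* is a list $A_1,\dots,A_N$ of $w$-element subsets of a set $[L]$ of *slots*, where $L\le\mathrm{poly}(n)$. Define
$$\lambda_r=\sum_{U\subseteq[N],\ |U|=r}2^{-|\bigcup_{v\in U}A_v|}.$$
Thus $\lambda_1=8^{-a}$ and $M\lambda_1^m=\mu$. The gadget is *$K$-thin* if $\lambda_2\le\lambda_1$ and $\lambda_{K+1}\le\lambda_1/n^2$.

**Lemma 2.1.** *(a) If $a\ge2t$, there is a $1$-thin gadget with $L=qw$. (b) If $3aK\ge2\log n$, the gadget of $N$ disjoint sets is $K$-thin.*

*Proof.* For (a), arrange the slots in $w$ rows of length $q$. Let each $A_v$ independently pick a random slot from each row. For $v\ne v'$,
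$$\mathbf E\,2^{-|A_v\cup A_{v'}|}=4^{-w}(1+1/q)^w\le4^{-w}e^a .$$
Hence some choice has $\lambda_2\le\lambda_1^2e^a\le\lambda_12^{-a}\le\lambda_1/n^2$. For (b), disjointness gives $\lambda_r\le\lambda_1^r$. □

Call a tuple $Y=(Y_1,\dots,Y_m)$ of subsets of $[N]$ *crowded* if every $Y_i$ is nonempty and some $Y_i$ has more than $K$ elements. For $g:[N]^m\to\{0,1\}$, define
$$g^{\uparrow}(Y)=[Y\text{ is crowded}]\ \vee\bigvee_{z\in Y_1\times\dots\times Y_m}g(z).$$
This is monotone in $Y$. If $Y$ is not crowded, at most $K^m$ tuples $z$ occur.

We use $M$ *copies*, each made of $m$ gadgets. A *wiring* $\phi:[M]\times[m]\times[L]\to[n]$ assigns a variable to every slot. Let
$$Y^j_i(x)=\{v\in[N]:x_{\phi(j,i,l)}=1\text{ for all }l\in A_v\}.$$
A *table* $\Gamma$ is a list of $t$ functions $\Gamma_\tau:[N]^m\to\{0,1\}$, which we also view as a string of $\mathrm{poly}(n)$ bits. The target function is
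$$F_{\Gamma,\phi}(x)=\bigvee_{j=1}^M g^{\uparrow}\big(Y^j(x)\big),\qquad\text{where } g=\Gamma_1\wedge\dots\wedge\Gamma_t. \tag{2.1}$$
The wiring is always chosen uniformly and independently of $\Gamma$.

### 2.3 Information-theoretic lower bound

**Lemma 2.2.** *Suppose that the gadget is $K$-thin and that $T\ge1$ satisfies*
$$TnM^2\le2^{W/2}. \tag{2.2}$$
*If $\Gamma$ is uniform and $n$ is sufficiently large, then every learner making at most $T$ queries has advantage at most $2W/\sqrt n$ against $F_{\Gamma,\phi}$.*

*Proof.* The values of $g$ are independent, each equal to 1 with probability $2^{-t}$. Call a pair $(j,z)$ *live at $x$* if $z\in\prod_iY_i^j(x)$.

We give $\phi$ to the learner and strengthen its oracle. If a query makes some copy crowded, the answer is 1. Otherwise the oracle reveals $g(z)$ for every live pair $(j,z)$. The set $Q$ of tuples revealed during the run has size at most $TMK^m$. Given $\phi$, the coins, and the answers, the values of $g$ outside $Q$ retain their original distribution.

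Let $x$ be the test point and put $\xi=2|x|/n-1$, where $|x|$ is the Hamming weight. Call $x$ *typical* if $|\xi|\le1/W$. For fixed $x$ and random $\phi$, the bits in the slots are independent with mean $(1+\xi)/2$. So for typical $x$, any $l\le(K+1)W$ given slots all hold 1 with probability at most $e^{K+1}2^{-l}=O(2^{-l})$.

Each of the following four events has probability $O(1/n)$.

1. *The point $x$ is not typical.* This follows from Hoeffding's inequality, since $W=O(\log n)$.

2. *The point $x$ is typical and some copy is crowded.* A union bound gives $O(M\lambda_{K+1}\lambda_1^{m-1})=O(\mu/n^2)$.

3. *The point $x$ is typical and some $z$ is live in two copies.* A union bound gives $O(M^2N^m2^{-2W})=O(M^22^{-W})$, and (2.2) applies.

4. *Some live pair $(j,z)$ has $z\in Q$.* Each pair involves $W$ slots. If these are wired to fewer than $W/2$ distinct variables, then more than half of them repeat an earlier variable. The probability that this happens for some pair is at most
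$$MN^m2^W(W/n)^{W/2}\le(64W/n)^{W/2}=O(1/n).$$
For every other wiring, each pair is live at a uniform $x$ with probability at most $2^{-W/2}$. Since $x$ is independent of $(\phi,Q)$, the event then has probability at most $M\cdot TMK^m2^{-W/2}\le K^m/n$.

Condition on $\phi$, the coins, the answers, and $x$, and suppose that none of these events occurs. Let $Z$ be the number of live pairs, and let $\theta=-\ln(1-2^{-t})$. The prediction $h(x)$ is now fixed, while $F_{\Gamma,\phi}(x)=0$ with probability exactly $e^{-\theta Z}$. The conditional advantage is therefore at most
$$|e^{-\theta Z}-1/2|\le|\theta Z-\ln2| .$$
Hence the overall advantage is at most $O(1/n)+\mathbf E\big[[x\text{ typical}]\cdot|\theta Z-\ln2|\big]$.

To bound this expectation, fix a typical $x$ and let $\phi$ be uniform. Then $Z=\sum_j\prod_i|Y_i^j|$, and the sets $Y_i^j$ are independent. The mean of $Z$ is $\mu(1+\xi)^W$, which is within $2\mu W|\xi|$ of $\mu$. Also
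$$\mathbf E|Y_i^j|^2=O(\lambda_1+\lambda_2)=O(\lambda_1),$$
so $\operatorname{Var}Z=O(M\lambda_1^m)=O(n)$. As $\theta=O(1/n)$ and $\theta\mu=\ln2+O(1/n)$, we get
$$\mathbf E_\phi|\theta Z-\ln2|\le(2\ln2)\,W|\xi|+O(1/\sqrt n).$$
The lemma follows because $\mathbf E|\xi|\le1/\sqrt n$, $2\ln2<2$, and $W\to\infty$. □

### 2.4 Computational lower bound

A learner running in time $T\le\mathrm{poly}(n)$ defines a polynomial-time *distinguisher* for tables. Given $\Gamma$, it draws $\phi$, runs the learner on $F_{\Gamma,\phi}$, draws $x$, and accepts if $h(x)=F_{\Gamma,\phi}(x)$. It accepts with probability $1/2$ plus the learner's advantage. This gives the following.

**Corollary 2.3.** *Suppose that the gadget is $K$-thin, (2.2) holds, and $\Gamma$ is pseudorandom. Then every learner running in time $T$ has advantage at most $(2W+1)/\sqrt n$ against $F_{\Gamma,\phi}$, for all sufficiently large $n$.*

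## 3 Pseudorandom functions verified by small tests

A *$\kappa$-test* is a Boolean function on $[N]^m$ that depends on at most $\kappa$ of the $m$ coordinates. This section establishes the following.

**Lemma 3.1.** *Suppose that a local generator exists, and let $0<\delta<1$. There are constants $m\ge1/\delta$ and $D$ such that, for all large $N=2^b$, there are a partition of $[N]^m$ into at most $N^{\delta m}$ cells and a random function $\Phi:[N]^m\to\{0,1\}$ with these properties.*

1. *The truth table of $\Phi$ is pseudorandom, with security parameter $N$.*
2. *Each cell is defined by an AND of at most $D$ $\delta m$-tests.*
3. *On each cell, every outcome of $\Phi$ agrees with a Boolean function of at most $D$ $\delta m$-tests.*

We first put the generator in a convenient form. Increasing the stretch by composition is standard; see, e.g., [17].

**Lemma 3.2.** *Suppose that a local generator exists. For every integer $r\ge1$ and every sufficiently large constant $d$, there is a generator with seed $X:[d]\times[k]\to\{0,1\}$ and $k^r$ pseudorandom output bits, in which output $v$ has the form*
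$$P_v\big(X(1,\pi_1(v)),\dots,X(d,\pi_d(v))\big)$$
*for a predicate $P_v$ and positions $\pi_j(v)\in[k]$.*

*Proof.* Composing a constant number of times and truncating gives a generator with $k^{r+1}$ outputs and constant locality. Let $d$ be at least this locality, and color the seed positions randomly with $d$ colors. The positions read by a given output receive distinct colors with probability at least $d^{-d}$. For $k\ge d^d$, some coloring therefore has $k^r$ such outputs, and we keep only these. A position $p$ of color $j$ is read as $X(j,p)$. Colors that an output does not use receive dummy reads. □

The position $\pi_j(v)$ may depend on all of $v$. The idea of the next proof is to record the offsets between these positions and other parts of the input. Given the offsets, each position can be read from a single part. The offsets are shorter than the input, and we shorten them further by repeating the step along a tree.

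*Proof of Lemma 3.1.* Let $r=\lceil(2/\delta)\ln(1/\delta)\rceil$. Take $d$ in Lemma 3.2 so large that $\Delta=d+r$ is at least $(r+1)/\delta$. Put $H=\lfloor\delta\Delta\rfloor\ge\delta\Delta/2$ and $m=\Delta^H$.

**The cells.** Place the coordinates $z_1,\dots,z_m\in\{0,1\}^b$ on the leaves of the complete $\Delta$-ary tree of height $H$. We assign values to the internal nodes from the bottom up.

Suppose the children of a node $\nu$ have $\beta$-bit values. Attach to $\nu$ the generator of Lemma 3.2 with $k=2^\beta$, indexing its positions by $\{0,1\}^\beta$ and its outputs by $\{0,1\}^{r\beta}$. Let $v$ be the concatenated values of the first $r$ children, and let $u_1,\dots,u_d$ be the values of the others. The value of $\nu$ is
$$\sigma=(\sigma_1,\dots,\sigma_d),\qquad\sigma_j=u_j\oplus\pi_j(v). \tag{3.1}$$

A cell consists of all $z$ that give the root a particular value. That value has
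$$d^Hb=(1-r/\Delta)^Hmb\le e^{-r\delta/2}mb\le\delta mb$$
bits, so there are at most $N^{\delta m}$ cells. Each of its $d$ components depends on at most $(r+1)m/\Delta\le\delta m$ leaves. This proves property 2.

**The function.** List the internal nodes as $\nu_1,\dots,\nu_I$, with children before parents. Let $\partial_0$ be the set of leaves. Obtain $\partial_i$ from $\partial_{i-1}$ by replacing the children of $\nu_i$ by $\nu_i$.

We define arrays of bits $\Phi_I,\dots,\Phi_0$. An index of $\Phi_i$ consists of a value for each node of $\partial_i$ and a *tag* for each of $\nu_1,\dots,\nu_i$. A tag for $\nu$ is a pair $(j,u)$, where $j\in[d]$ and $u$ is a string as long as the value of a child of $\nu$. Each array has $\mathrm{poly}(N)$ entries.

Let $\Phi_I$ be uniformly random. Using the generator attached to $\nu_i$, set
$$\Phi_{i-1}(\omega;v,u_1,\dots,u_d)=P_v\Big(\Phi_i\big(\omega;\sigma,(1,u_1)\big),\dots,\Phi_i\big(\omega;\sigma,(d,u_d)\big)\Big). \tag{3.2}$$
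Here $\sigma$ is given by (3.1), and $\omega$ is the part of the index common to the two arrays. Finally, let $\Phi=\Phi_0$.

**Property 1.** Suppose first that $\Phi_i$ is uniform. Then the seeds
$$X_{\omega,\sigma}(j,p)=\Phi_i\big(\omega;\sigma,(j,p\oplus\sigma_j)\big)$$
are uniform and independent. The right side of (3.2) is output $v$ of the generator on seed $X_{\omega,\sigma}$. The map $(v,u_1,\dots,u_d)\mapsto(v,\sigma)$ is a bijection. So $\Phi_{i-1}$ is a fixed rearrangement of the outputs on $\mathrm{poly}(N)$ independent seeds. Since $N\le k\le N^m$, it is pseudorandom.

A circuit of size $\mathrm{poly}(N)$ computes $\Phi_{i-1}$ from $\Phi_i$, so the same conclusion holds when $\Phi_i$ is only pseudorandom. Property 1 follows after the constant number $I$ of steps.

**Property 3.** Fix $\Phi_I$ and a cell. Unrolling (3.2) expresses $\Phi(z)$ as a fixed function of two kinds of bits.

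The first kind are the $2^d$ truth-table bits of the predicate $P_v$ used at each internal node. Each depends on at most $rm/\Delta\le\delta m$ leaves.

The second kind are $d^I$ entries of $\Phi_I$, one for each way of choosing an index $j\in[d]$ at every internal node. Such an entry is addressed by the root value, which is constant on the cell, and by the chosen tags $(j,u_j)$. It therefore depends only on the leaves below the chosen children. At each height these form a $1/\Delta$ fraction of the leaves, so there are at most $Hm/\Delta\le\delta m$ of them in all.

We may thus take $D=I2^d+d^I$. □

## 4 Hardness of learning shallow monotone formulas

Throughout this section, once $q$ is chosen we apply Lemma 3.1 with $\delta=q^{-2}$ to obtain $m$ and $D$. These constants do not depend on $a$. The table $\Gamma$ consists of $t$ independent samples of $\Phi$. It is pseudorandom because $N=n^{\Theta(1)}$. Note that
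$$N\le N^{\delta m}\le2^{W/q}=\Lambda. \tag{4.1}$$

We turn tests into monotone functions of $Y$ as follows. For a test $\psi$ on a set $S$ of coordinates, let $\psi^{\exists}(Y)=1$ if $\psi$ accepts some element of $\prod_{i\in S}Y_i$. Let $C$ be an AND/OR circuit whose inputs are tests. Replace each input $\psi$ by $\psi^\exists$, and take the AND of the result with
$$\mathrm{NE}(Y)=\bigwedge_{i=1}^m[Y_i\ne\emptyset].$$
Call the resulting function $\widehat C$. The next fact plays the role that Berkowitz's theorem on slice functions [5] plays in [9].

**Fact 4.1.** *If $C$ accepts some $z\in\prod_iY_i$, then $\widehat C(Y)=1$. The converse holds if some $Y_i$ is empty or if every $Y_i$ is a singleton.*

*Proof.* For $z\in\prod_iY_i$ we have $\psi^\exists(Y)\ge\psi(z)$, with equality when all the sets are singletons. If some $Y_i$ is empty, then $\widehat C(Y)=0$. □

### 4.1 Depth three

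*Proof of Theorem 1.1.* Take
$$q=12(c+3),\qquad a=(D+2)t,\qquad K=1,\qquad s=\Lambda^6,$$
and use the gadget of Lemma 2.1(a). Then $n^22^{Dt}\le\Lambda\le\mathrm{poly}(n)$.

**The formula.** For each cell, enumerate the outcomes of the at most $Dt$ tests that determine $\Gamma_1,\dots,\Gamma_t$ on it. The negation of a test is again a test. So we can write $g=C_1\vee\dots\vee C_B$, where $B\le\Lambda2^{Dt}$ and each $C_p$ is an AND of at most $D(t+1)$ $\delta m$-tests.

As $K=1$, a tuple $Y$ that is not crowded either has an empty entry or consists of singletons. By Fact 4.1,
$$g^\uparrow(Y)=\bigvee_{i=1}^m\Big(\mathrm{NE}(Y)\wedge[\,|Y_i|\ge2\,]\Big)\ \vee\ \bigvee_{p=1}^B\widehat{C_p}(Y). \tag{4.2}$$
Each disjunct is an AND of $O(t)$ conditions of the form $[Y_i\ne\emptyset]$, $[|Y_i|\ge2]$, or $\psi^\exists(Y)$. Each condition is a monotone function of the slots of at most $\delta m$ gadgets. The number of these slots is at most
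$$\delta mL=q^{-2}\cdot m\cdot qw=\log\Lambda .$$
Hence each condition has a monotone CNF with at most $\Lambda$ clauses, each of width at most $\log\Lambda$.

Substitute these CNFs into (4.2), and then (4.2) into (2.1). After merging adjacent gates of the same type, we have a monotone OR-AND-OR formula for $F_{\Gamma,\phi}$. Its size is
$$O\big(M\cdot\Lambda2^{Dt}\cdot t\cdot\Lambda\log\Lambda\big)=O\big(\Lambda^5\,2^{Dt}\,n\log^2n\big),$$
which is at most $s$ for large $n$.

**The advantage.** For $T=s^c$ we have $TnM^2\le s^{c+3}=\Lambda^{q/2}=2^{W/2}$, so (2.2) holds. Moreover $W=2(c+3)\log s\le8c\log s$. Corollary 2.3 completes the proof. □

### 4.2 Depth four and nearly linear size

To reduce the size we must take $a$ smaller, and so must allow several elements in each $Y_i$. We may assume that $\varepsilon\le1$ is rational. Use the gadget of disjoint sets, with
$$q=\Big\lceil\frac{12(c+5)}{\varepsilon}\Big\rceil,\qquad a=\Big\lceil\frac{\varepsilon\log n}{6m}\Big\rceil,\qquad K=\Big\lceil\frac{4m}{\varepsilon}\Big\rceil. \tag{4.3}$$
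The following observations hold for every constant $m$ and all large $n$. The gadget is $K$-thin by Lemma 2.1(b). We have $n^{\varepsilon/6}\le\Lambda\le2^mn^{\varepsilon/6}$ and $M\le n^2$. Condition (2.2) holds for $T=n^c$, because $n^{c+5}\le\Lambda^{q/2}$. Finally,
$$W\le13c\log n,\qquad M\Lambda^2\,\mathrm{polylog}(n)\le n^{1+\varepsilon}. \tag{4.4}$$

We separate the elements of $Y_i$ by color-coding [1]. Let $\mathcal H$ be a family of $O(\log N)$ maps $[N]\to[K+1]$ such that on every set of at most $K+1$ elements, some member of $\mathcal H$ is injective. A random family has this property by a union bound. For a circuit $C$ over tests, define
$$C^*(Y)=\bigwedge_{\rho\in\mathcal H^m}\ \bigvee_{u\in[K+1]^m}\widehat C\big(Y_1\cap\rho_1^{-1}(u_1),\dots,Y_m\cap\rho_m^{-1}(u_m)\big). \tag{4.5}$$

**Lemma 4.2.** *If $g=C_1\vee\dots\vee C_B$, then*
$$g^\uparrow(Y)=\bigvee_{i\in[m],\,\rho\in\mathcal H}\Big(\mathrm{NE}(Y)\wedge\bigwedge_{u\in[K+1]}[Y_i\cap\rho^{-1}(u)\ne\emptyset]\Big)\ \vee\ \bigvee_{p=1}^BC_p^*(Y).$$

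*Proof.* The first disjunction holds exactly when $Y$ is crowded. If some $Y_i$ is empty, both sides vanish. In the remaining case, $1\le|Y_i|\le K$ for all $i$.

If $C_p$ accepts some $z\in\prod_iY_i$, then for every $\rho$ the choice $u_i=\rho_i(z_i)$ satisfies the OR in (4.5). So $C_p^*(Y)=1$. Conversely, suppose $C_p^*(Y)=1$, and choose each $\rho_i$ injective on $Y_i$. All the corresponding intersections in (4.5) have at most one element, so Fact 4.1 provides an accepted $z$. □

*Proof of Theorem 1.2.* The bound on the advantage follows from Corollary 2.3 and (4.4). It remains to construct the formula.

On each cell, write each $\Gamma_\tau$ as a CNF in its at most $D$ tests. This gives $g=C_1\vee\dots\vee C_B$ with $B\le\Lambda$, where each $C_p$ is an AND of $O(t)$ clauses, and each clause is an OR of at most $D$ $\delta m$-tests.

The condition $v\in Y_i$ is an AND of $w$ slots. By (4.1), each occurrence of $\widehat{C_p}$ in (4.5) is therefore an AND of $O(t)$ monotone DNFs, each having $O(\Lambda)$ terms of width at most $W$. The OR in (4.5) has constant fan-in. Distributing it over these ANDs expresses $C_p^*$ as an AND of $\mathrm{polylog}(n)$ monotone DNFs, each of size $O(\Lambda W)$.

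The first disjunction in Lemma 4.2 is already an OR-AND-OR-AND formula of size $N\,\mathrm{polylog}(n)$. Thus $F_{\Gamma,\phi}$ has a monotone OR-AND-OR-AND formula of size $M\Lambda^2\,\mathrm{polylog}(n)\le n^{1+\varepsilon}$. □

**Corollary 4.3.** *Suppose that a local generator exists, and let $\alpha(n)\to\infty$. There is a distribution over monotone depth-four formulas of size $n^{1+o(1)}$ against which every polynomial-time learner has advantage at most $\alpha(n)\log n/\sqrt n$ for all sufficiently large $n$.*

*Proof.* Pseudorandomness is defined against circuits, so the proof of Theorem 1.2 applies to every family of randomized oracle circuits of size $n^c$. Apply it with $\varepsilon=1/c$ to the best such circuit for each $n$. This gives a threshold $n_c$ beyond which the conclusion holds for all of them. At length $n$, use the distribution for the largest $c$ with $n_c\le n$ and $27c\le\alpha(n)$. This value of $c$ tends to infinity. □

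## 5 Hardness without one-way functions

We now prove Theorem 1.3. The plan, as in [7], is to build a table from the unknown function and to turn a distinguisher into a predictor. We need a constructive form of Yao's XOR lemma. Such statements are known [15, 19], and we include a proof for completeness.

Write $f^{\oplus k}(x_1,\dots,x_k)=\bigoplus_if(x_i)$. The *correlation* of two Boolean functions is their probability of agreement minus their probability of disagreement.

**Lemma 5.1.** *Let $f:\{0,1\}^s\to\{0,1\}$, let $0<\gamma,\eta<1/2$, and let $k\ge(64/\eta)\ln(1/\gamma)$. Suppose we are given queries to $f$ and a circuit $B$ having correlation at least $\gamma$ with $f^{\oplus k}$. In time $\mathrm{poly}(|B|,s,k,1/\gamma)$ we can output a circuit that, with probability at least $\gamma^2/(16k)$, has error at most $\eta/2$ on $f$.*

*Proof.* Let $\chi=(-1)^f$ and $\eta'=\eta/16$. Consider the martingale
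$$X_i=\mathbf E\Big[(-1)^{B(x_1,\dots,x_k)}\prod_j\chi(x_j)\ \Big|\ x_1,\dots,x_i\Big].$$
We have $X_0\ge\gamma$, $|X_k|=1$, and $(1+\eta')^k\gamma^2\ge1$. So some $i<k$ satisfies $\mathbf EX_{i+1}^2\le(1+\eta')\mathbf EX_i^2$.

Let $V$ be the variance of $X_{i+1}$ given $x_1,\dots,x_i$. The variable $2X_i^2-V/\eta'$ is at most 2 and has mean at least $\gamma^2$. Hence it is at least $\gamma^2/2$ for at least a $\gamma^2/4$ fraction of prefixes.

Fix such a prefix. Then $|X_i|\ge\gamma/2$ and $V\le2\eta'X_i^2$. By Chebyshev's inequality, for all but an $\eta/2$ fraction of values $x=x_{i+1}$, the number $X_{i+1}$ has the sign of $X_i$ and magnitude at least $\gamma/4$. Up to a fixed sign, $X_{i+1}=\chi(x)\beta(x)$, where
$$\beta(x)=\mathbf E_{x_{i+2},\dots,x_k}\Big[(-1)^{B(x_1,\dots,x_i,x,x_{i+2},\dots,x_k)}\prod_{j>i+1}\chi(x_j)\Big].$$
With probability at least $1/2$, one sample of $O(s/\gamma^2)$ suffixes, labeled by queries, estimates $\beta(x)$ to within $\gamma/8$ for all $x$ at once. Guess $i$, the prefix, and a global sign. Output the circuit that predicts $\chi(x)$ from the sign of this estimate. □

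*Proof of Theorem 1.3.* Use the disjoint gadget and the parameters (4.3) with $m=q$, so that $N\le\Lambda$.

Suppose $g$ is computed by a circuit $C$ of size at most $\Lambda$ over 1-tests. By Lemma 4.2 with $B=1$, the function $F_{\Gamma,\phi}$ has a monotone circuit of size $M\Lambda N\,\mathrm{polylog}(n)\le n^{1+\varepsilon}$. This circuit is a formula if $C$ is. It adds at most four layers above $C$ and two below.

**The table.** Let $f:\{0,1\}^s\to\{0,1\}$ be an unknown function of size at most $s$, where $s\ge2$ and $\eta<1/2$. For a large constant $A$, take $n=\lceil(s/\eta)^A\rceil$. In the constant-depth case take $n=\lceil(s2^{1/\eta})^A\rceil$ instead. Let $\ell=tN^m$ be the length of a table, and put
$$\gamma=\frac1{n\ell},\qquad k=\Big\lceil\frac{64}{\eta}\ln\frac1\gamma\Big\rceil=O\Big(\frac{\log n}{\eta}\Big).$$
The implied constant does not depend on $A$.

Choose a field $\mathbb F$ with $sk\le|\mathbb F|\le2sk$, and distinct elements $\alpha_1,\dots,\alpha_{sk}\in\mathbb F$. Identify each $v\in[N]$ with a distinct polynomial $p_v$ of degree less than $\log N$ with coefficients in $\{0,1\}$. For a seed $R:[t]\times[sk]\times\mathbb F^m\to\{0,1\}$, define
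$$\Gamma^R_\tau(z)=f^{\oplus k}(y_1,\dots,y_{sk}),\qquad y_l=R\big(\tau,l,p_{z_1}(\alpha_l),\dots,p_{z_m}(\alpha_l)\big).$$
Each entry reads $sk$ distinct seed bits, and two different entries share fewer than $\log N$ of them.

**Its complexity.** Fix $R$. Each $y_l$, and also its negation, is a DNF over 1-tests with at most $(2sk)^m$ terms. Parity has formulas of size $O(k^2)$. So $g=\bigwedge_\tau\Gamma_\tau^R$ has a circuit over 1-tests of size $t(sk)^{O(m)}$, which is a formula if $f$ is given by one.

If $f$ has depth $d$, unfold it into a formula and use the standard depth-three formula of size $2^{O(\sqrt k)}$ for parity. Then $g$ has a formula of depth at most $d+6$ and size $t\,2^{O(\sqrt k)}(sk)^{O(m+d)}$. In this case $\sqrt k=O(\log n/\sqrt A)$.

In every case the size is at most $n^{\varepsilon/6}\le\Lambda$ once $A$ is large enough. Thus each $F_{\Gamma^R,\phi}$ belongs to the class on which the learner succeeds.

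**Reconstruction.** The distinguisher of Section 2.4 accepts every $\Gamma^R$ with probability at least $1/2+27c\log n/\sqrt n$. By Lemma 2.2 and (4.4), it accepts a uniform table with probability at most $1/2+26c\log n/\sqrt n$. The gap exceeds $1/n$.

We apply the argument of [20]. Choose at random an entry $i\in[\ell]$, the seed bits that it does not read, bits $b_i,\dots,b_\ell$, and coins for the distinguisher. Define a circuit $B$ as follows. On input $y$, it places $y$ in the seed positions read by entry $i$ and computes the first $i-1$ entries. It runs the distinguisher on these entries followed by $b_i,\dots,b_\ell$. It outputs $b_i$ upon acceptance and $1-b_i$ otherwise.

Each earlier entry depends on fewer than $\log N$ bits of $y$, so it can be tabulated with at most $kN$ queries to $f$. Hence $B$ can be built in time $\mathrm{poly}(n)$. By the hybrid argument, its expected correlation with $f^{\oplus k}$ is at least $2/(n\ell)=2\gamma$. The correlation is therefore at least $\gamma$ with probability at least $\gamma$.

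Apply Lemma 5.1 to $B$, and repeat the whole procedure $O(k/\gamma^3)$ times. With probability at least $5/6$, some resulting circuit has error at most $\eta/2$. Estimate all the errors to within $\eta/4$ on fresh examples and return the best circuit. The total time is $\mathrm{poly}(n)$, as required. □

## 6 Discussion and future work

Theorem 1.1 settles the depth and the order of the advantage, but its size exponent depends on the learner. We do not know whether monotone depth-three formulas of one fixed polynomial size can limit every polynomial-time learner to advantage $O(\log n/\sqrt n)$. Our proof pays for guessing $Dt$ test outcomes, and for making each gadget unlikely to produce two symbols. The fourth layer removes both costs.

The learner constructed in Theorem 1.3 uses membership queries even when the given weak learner does not. It would be interesting to know whether the same equivalence holds for learning from uniform random examples alone.
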